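# Mixed-Integer Vertex Covers on Bipartite Graphs Beyond Half-Integrality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be the set of nonnegative vectors that satisfy $x_i+x_j\ge b_{ij}$ on the edges of a bipartite graph and are integer on a given set $I$ of nodes. Conforti, Gerards and Zambelli described $\operatorname{conv}(X)$ by path inequalities when $2b$ is integral. We extend their theorem to rational $b$ in three ways. We characterize the vectors $b$ for which path inequalities describe $\operatorname{conv}(X)$ for every $I$ and every integral shift of $b$. When $kb$ is integral, we show that they close at least a fraction $1/k$ of the integrality gap of every nonnegative objective, which is best possible for each $k\ge3$. For arbitrary rational $b$, they approximate $\operatorname{conv}(X)$ within the factor $\mathrm e/(\mathrm e-1)$, which is also best possible. Finally, we disprove the tree conjecture of Conforti, Wolsey and Zambelli for each $k\ge3$. Subgraphs whose continuous part is a union of $k$ forests always determine $\operatorname{conv}(X)$, while one forest, or fewer than $k/4$ forests, need not.

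## 1 Introduction

Let $G=(U,V;E)$ be a simple bipartite graph, let $b\in\mathbb Q^E$, and let $(I,L)$ be a partition of the nodes. We study the polyhedron

$$Q=\{x\in\mathbb R^{U\cup V}: x\ge0,\ x_i+x_j\ge b_{ij}\text{ for } ij\in E\}$$

and the mixed-integer set

$$X=X(G,b,I)=\{x\in Q: x_i\in\mathbb Z\text{ for } i\in I\}.$$

Since the data are rational, $\operatorname{conv}(X)$ is a polyhedron. It is closed under increasing any coordinate.

For half-integral $b$, Conforti, Gerards and Zambelli [3] proved that $\operatorname{conv}(X)$ is obtained from $Q$ by adding inequalities associated with paths of $G$. We determine how far this theorem extends to other right-hand sides, both as an exact description and as an approximate one.

In Section 2 we construct solutions of a known extended formulation from points that satisfy the path inequalities. Section 3 treats exact descriptions and Section 4 approximate ones. Section 5 concerns relaxations defined by forests, and Section 6 shows how to separate the path inequalities.

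### 1.1 The Main Result

Let $P=v_0,\dots,v_m$ be a path of $G$, or a cycle with $v_0=v_m$. Its *intermediate* nodes are $v_1,\dots,v_{m-1}$, and its *alternating sum* is

$$a(P)=b_{v_0v_1}-b_{v_1v_2}+b_{v_2v_3}-\cdots.$$

We call $P$ *fractional* if $a(P)\notin\mathbb Z$. We call it *bad* if it is fractional and, for some $0<h<m$, both paths $v_0,\dots,v_h$ and $v_h,\dots,v_m$ are fractional.

An *$I$-path* is a path with $m\ge1$, with $v_0\in I$ and with all intermediate nodes in $L$. List the slacks $s_{ij}=x_i+x_j-b_{ij}$ of its edges in order, and append $x_{v_m}$ to the list if $v_m\in L$. Let $s^{\rm odd}$ and $s^{\rm even}$ be the sums of the terms in odd and in even position, and let $f=a(P)-\lfloor a(P)\rfloor$. The *path inequality* of $P$ is

$$f\,s^{\rm odd}+(1-f)\,s^{\rm even}\ \ge\ f(1-f).\tag{1}$$

It is a mixed-integer rounding inequality [14]. It is valid because, on $X$, we have $s^{\rm odd}-s^{\rm even}\in\mathbb Z-f$, so that $s^{\rm odd}\ge1-f$ or $s^{\rm even}\ge f$. Let $R=R(G,b,I)$ be the set of points of $Q$ that satisfy all path inequalities.

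**Theorem 1.** *Let $b$ be rational.*

*(i) If no bad path or cycle has all its intermediate nodes in $L$, then $\operatorname{conv}(X)=R$.*

*(ii) If $kb$ is integral for an integer $k\ge2$, then every $x\in R$ can be written as*
$$x=\tfrac1k\,x'+\left(1-\tfrac1k\right)x''\qquad\text{with } x'\in\operatorname{conv}(X),\ x''\in Q.$$

*(iii) For every $x\in R$, the point $\frac{\mathrm e}{\mathrm e-1}\,x$ belongs to $\operatorname{conv}(X)$.*

If $2b$ is integral, then no path or cycle is bad, and for a fractional $I$-path inequality (1) reads

$$2x(V(P)\cap L)+x(V(P)\cap I)\ge\sum_{e\in P}b_e+\tfrac12 .$$

Thus the theorem of [3] is a special case of (i). Part (i) also covers instances with arbitrarily large denominators, such as those in which all entries of $b$ have the same fractional part.

Let $\operatorname{conv}(X)\subseteq Y\subseteq Q$, and let $c\ge0$ satisfy $\min_Xcx>\min_Qcx$. The *fraction of the gap closed by $Y$* is

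$$\frac{\min_Ycx-\min_Qcx}{\min_Xcx-\min_Qcx}.$$

By (ii), $R$ closes at least a fraction $1/k$ of the gap, whatever the size of $G$. By (iii), $\min_Rcx\ge(1-1/\mathrm e)\min_Xcx$, whatever the denominators of $b$. Each part of Theorem 1 is sharp in the following sense.

**Theorem 2.**

*(i) Fix $G$ and $b$. The equality $\operatorname{conv}(X(G,b',I))=R(G,b',I)$ holds for every $I$ and every $b'\in b+\mathbb Z^E$ if and only if $G$ has no bad path.*

*(ii) For every $k\ge3$ there are an instance with $kb$ integral and an objective for which $R$ closes exactly a fraction $1/k$ of the gap.*

*(iii) Theorem 1(iii) is false for every constant smaller than $\mathrm e/(\mathrm e-1)$.*

For a single fixed $I$, the condition of Theorem 1(i) is sufficient but not necessary, as the case $I=\emptyset$ shows.

### 1.2 The Tree Conjecture

Conforti, Wolsey and Zambelli [4] proposed a different extension of the half-integral theorem. In our paraphrase, they conjectured that for every $b$ the mixed-integer hull is the intersection of the mixed-integer hulls associated with the subtrees of $G$.

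Let $E(L)$ be the set of edges with both ends in $L$. For $F\subseteq E(L)$, let $G_F$ be obtained from $G$ by deleting $E(L)\setminus F$. Define

$$H_q=\bigcap\,\{\operatorname{conv}(X(G_F,b,I)) : F\subseteq E(L)\text{ is a union of at most } q\text{ forests}\}.$$

Every inequality that is valid for a subtree of $G$ is valid for $H_1$, so the conjecture implies $H_1=\operatorname{conv}(X)$.

**Theorem 3.**

*(i) If $kb$ is integral for an integer $k\ge2$, then $H_k=\operatorname{conv}(X)$.*

*(ii) For every $k\ge3$ there is an instance with $kb$ integral and $H_1\ne\operatorname{conv}(X)$. This instance has an objective for which $H_q$ closes at most a fraction $4q/k$ of the gap, for every $q\ge1$.*

Hence the conjecture fails as soon as thirds are allowed, and the number of forests needed in the worst case lies between $k/4$ and $k$. Moreover, all tree inequalities together improve the worst-case guarantee $1/k$ of the path inequalities by a factor of at most 4. The counterexample is equally valid without the bounds $x\ge0$, which are absent in [4].

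### 1.3 Earlier Work

Günlük and Pochet [10] described the hull for a star with continuous center and integer leaves. Miller and Wolsey [12] treated the case in which $(I,L)$ is the bipartition. Conforti, Di Summa, Eisenbrand and Wolsey [2] gave an extended formulation for arbitrary $b$, which was projected for two further families of graphs in [4]. Di Summa [8] settled the case of one integer variable.

For half-integral data, Del Pia and Zambelli [7] strengthened the theorem of [3] to total dual integrality. Del Pia [6] recently found new obstructions to extending such results to wider classes of matrices.

Zambelli [16] proved that one can optimize over $X$ in strongly polynomial time for every rational $b$. He notes that descriptions in the original variables are known only for half-integral $b$ and for special graphs. We do not give a complete description for every $b$. Our results concern arbitrary bipartite graphs and measure what paths and trees can achieve.

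We borrow several tools. Lemma 5 is a version of the extended formulation of [2, 4]. Rounding with a common threshold is standard; see [1]. The formula in Lemma 6 follows McShane's extension of Lipschitz functions [11]. Measuring a relaxation by a scaling factor is due to Goemans [9]. The obstruction in Theorem 2(i) is the two-term mixing inequality, which Dash and Günlük [5] showed is not in general implied by rounding inequalities.

## 2 The Extended Formulation

We first pass to differences. Put $\xi_u=x_u$ for $u\in U$ and $\xi_v=-x_v$ for $v\in V$, and add a node $r$ with $\xi_r=0$. We identify $x$ with $\xi$.

Let $D$ be the digraph obtained by directing all edges from $V$ to $U$ and adding the arcs $(r,u)$, $u\in U$, and $(v,r)$, $v\in V$, with right-hand side $0$. Then $Q$ is defined by

$$s_e(\xi):=\xi_w-\xi_v-b_e\ge0\qquad\text{for every arc } e=(v,w)\text{ of } D.$$

The nodes of $T=I\cup\{r\}$ are the *terminals*.

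A walk $W$ in $D$ may traverse arcs in either direction. Let $W^+$ and $W^-$ be its multisets of forward and backward arcs, and put $b[W]=b(W^+)-b(W^-)$. If $W$ goes from $v$ to $w$, put $\Delta_W(\xi)=\xi_w-\xi_v$. Then

$$s(W^+)-s(W^-)=\Delta_W(\xi)-b[W].\tag{2}$$

For a path or cycle $P$ of $G$ we have $b[P]=\pm a(P)$.

A *circuit* is a cycle, with a direction of traversal, of the graph obtained from $D$ by identifying all terminals. In $D$ it is either a path between two terminals with intermediate nodes in $L$, or a cycle containing at most one terminal. For a circuit $C$, the number $\Delta_C(\xi)$ depends only on $\xi_T$.

For $\theta\in[0,1)$ put $Z^\theta=\lfloor\xi_T+\theta\mathbf 1\rfloor$, so that $\int_0^1Z^\theta\,d\theta=\xi_T$. We write $t^+=\max\{t,0\}$ for real $t$.

**Lemma 4.** *A point $\xi\in Q$ belongs to $R$ if and only if every circuit $C$ satisfies*

$$s(C^+)\ \ge\ \int_0^1\big(\Delta_C(Z^\theta)-b[C]\big)^+d\theta.\tag{3}$$

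*Proof:* Put $\Delta=\Delta_C(\xi)$, $\beta=b[C]$ and $f=\beta-\lfloor\beta\rfloor$. The integer $\Delta_C(Z^\theta)$ lies in $\{\lfloor\Delta\rfloor,\lceil\Delta\rceil\}$ and has mean $\Delta$. So the integral is the value at $\Delta$ of the piecewise linear interpolation of $n\mapsto(n-\beta)^+$, $n\in\mathbb Z$. This value is

$$\max\{0,\ \Delta-\beta,\ (1-f)(\Delta-\lfloor\beta\rfloor)\}.$$

On $Q$, the first two terms are at most $s(C^+)$, by (2). Again by (2), the third is at most $s(C^+)$ exactly when

$$f\,s(C^+)+(1-f)\,s(C^-)\ge f(1-f).\tag{4}$$

This holds automatically if $f=0$. It also holds if $C$ is a cycle of $D$, because then $s(C^+)-s(C^-)\in\mathbb Z-f$.

For $f>0$, reversing $C$ does not change (4). Up to reversal, the remaining circuits are the fractional $I$-paths, completed by an arc to or from $r$ when they end in $L$. Forward and backward arcs alternate along them, so (4) is (1). □

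Suppose that $kb$ is integral. A *layering* is a real function $\mu(v,t)$ of a node $v$ of $D$ and an integer $t$, such that

$$\begin{aligned}
&\mu(v,t+k)=\mu(v,t)+1 &&\text{for all } v,t,\\
&g_e(t):=\mu(w,t)-\mu(v,t+kb_e)\ge0 &&\text{for all arcs } e=(v,w)\text{ and all } t,\\
&\mu(i,0)=\dots=\mu(i,k-1) &&\text{for all } i\in T,\\
&\mu(r,0)=0.
\end{aligned}\tag{5}$$

Its *mean* is the vector $\bar\mu_v=\frac1k\sum_{t=0}^{k-1}\mu(v,t)$. The first line of (5) gives $\sum_{t=0}^{k-1}\mu(v,t+m)=k\bar\mu_v+m$ for $m\in\mathbb Z$. Therefore

$$s_e(\bar\mu)=\frac1k\sum_{t=0}^{k-1}g_e(t).\tag{6}$$

**Lemma 5.** *A point $\xi$ belongs to $\operatorname{conv}(X)$ if and only if it is the mean of a layering. In that case $\xi=\int_0^1\xi^\theta d\theta$, where $\xi^\theta\in X$, $\xi^\theta_T=Z^\theta$, and $\xi^\theta$ is constant on each of finitely many half-open intervals.*

*Proof:* For $\xi\in X$, the function $\mu(v,t)=k\int_{t/k}^{(t+1)/k}\lfloor\xi_v+\tau\rfloor\,d\tau$ is a layering with mean $\xi$. Since (5) is linear, every point of $\operatorname{conv}(X)$ is the mean of a layering.

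Conversely, let $\mu$ be a layering with mean $\xi$. For $\theta\in[0,1)$, the function $\lfloor\mu+\theta\rfloor$ is again a layering. Its mean $\xi^\theta$ has terminal values $Z^\theta$, and it has nonnegative slacks by (6). Hence $\xi^\theta\in X$. Integrating over $\theta$ gives $\xi$. □

The next lemma is the source of both exactness and the factor $1/k$.

**Lemma 6.** *Let $kb$ be integral and let $\xi\in R$. There is a layering $\mu$ with $\bar\mu_T=\xi_T$ and*

$$0\le g_e(t)\le k\,s_e(\xi)\qquad\text{for all } e,t.$$

*Proof:* All slacks in this proof are evaluated at $\xi$. We first show that every walk $W$ from a terminal $i$ to a terminal $j$ satisfies

$$k\,s(W^+)\ge\xi_j-\xi_i-\lfloor b[W]\rfloor.\tag{7}$$

Once the terminals are identified, the signed incidence vector of $W$ is an integral circulation. It is therefore a sum of circuits $C_1,\dots,C_m$ whose signs agree with its own. By Lemma 4,

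$$s(W^+)\ge\sum_h s(C_h^+)\ge\int_0^1\sum_h\big(\Delta_{C_h}(Z^\theta)-b[C_h]\big)^+d\theta\ge\int_0^1\big(Z^\theta_j-Z^\theta_i-b[W]\big)^+d\theta.$$

If $n$ and $k\beta$ are integers, then $k(n-\beta)^+\ge n-\lfloor\beta\rfloor$. Applying this under the last integral proves (7).

Now define

$$\mu(v,t)=\inf\Big\{\xi_i+\big\lfloor t/k+b[W]\big\rfloor+k\,s(W^+)\ :\ i\in T,\ W\text{ a walk from } i\text{ to } v\Big\}.$$

Clearly $\mu(v,t+k)=\mu(v,t)+1$. For $j\in T$, the walk of length zero gives the value $\xi_j+\lfloor t/k\rfloor$. No walk gives less, by (7) and the inequality $\lfloor t/k+b[W]\rfloor\ge\lfloor t/k\rfloor+\lfloor b[W]\rfloor$. Hence $\mu(j,t)=\xi_j+\lfloor t/k\rfloor$.

Extending walks by an arc $e=(v,w)$, backward or forward, gives

$$\mu(v,t+kb_e)\ \le\ \mu(w,t)\ \le\ \mu(v,t+kb_e)+k\,s_e.$$

Every node other than $r$ is adjacent to $r$, so these inequalities show that $\mu$ is finite. They are also the required bounds on $g_e$. □

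We obtain a short proof of the theorem of [3], which will be used in Section 3.

**Corollary 7 ([3]).** *If $2b$ is integral, then $\operatorname{conv}(X)=R$.*

*Proof:* For $\xi\in R$, take $\mu$ from Lemma 6 with $k=2$, and put

$$\mu^*(v,t)=\xi_v+\tfrac t2+\tfrac12\big(\mu(v,t)-\mu(v,t+1)\big).$$

Then $\mu^*(v,t+2)=\mu^*(v,t)+1$, the mean of $\mu^*$ is $\xi$, and $\mu^*(i,0)=\mu^*(i,1)=\xi_i$ for $i\in T$. Also

$$g^*_e(t)=s_e(\xi)+\tfrac12\big(g_e(t)-g_e(t+1)\big)\ge0 .$$

So $\mu^*$ is a layering, and Lemma 5 applies. □

## 3 The Formulation in the Original Space

We compare $b$ with a half-integral vector for which the same sets of constraints can be tight. Put $\rho(\beta)=\frac12(\lfloor\beta\rfloor+\lceil\beta\rceil)$ and $\hat b_e=\rho(b_e)$.

**Observation 8.** *If no bad path or cycle has all its intermediate nodes in $L$, then $\hat b[C]=\rho(b[C])$ for every circuit $C$.*

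*Proof:* The function $\rho$ is odd, and $\rho(\beta+n)=\rho(\beta)+n$ for $n\in\mathbb Z$. Hence $\rho(\beta_1+\beta_2)=\rho(\beta_1)+\rho(\beta_2)$ whenever one of $\beta_1$, $\beta_2$, $\beta_1+\beta_2$ is an integer.

Let $P$ be a path or cycle of $G$ with intermediate nodes in $L$. We claim that $\hat b[P]=\rho(b[P])$. This is clear for a single edge. Otherwise split $P$ at an intermediate node, and apply induction to the two parts. The values of $\rho$ add up because $P$ is not bad.

The edges of $G$ in a circuit, if any, form such a $P$, and the arcs at $r$ contribute zero. □

**Observation 9.** *Let $Z\in\mathbb Z^T$ with $Z_r=0$, and let $F$ be a set of arcs. There is a point of $X$ with terminal values $Z$ and zero slack on $F$ if and only if $\Delta_C(Z)\ge b[C]$ for every circuit $C$ with $C^-\subseteq F$.*

*Proof:* Substitute the values $Z$, identify the terminals, and write each equation as two opposite inequalities. The result is a system of difference constraints. Such a system is solvable exactly when no directed cycle has a positive sum of right-hand sides [15, Section 8.2]. This is the stated condition. □

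*Proof of Theorem 1(i).* By Observation 8, $\lceil\hat b[C]\rceil=\lceil b[C]\rceil$ for every circuit. Thus a pair $(Z,F)$ satisfies the condition of Observation 9 for $b$ if and only if it does so for $\hat b$.

Suppose that $x\in R\setminus\operatorname{conv}(X)$. There is $c\ge0$ with $cx<cy$ for all $y\in\operatorname{conv}(X)$. Let $Z^\theta$ be defined from $x$. Let $Y$ and $\hat Y$ consist of the points of $R(G,b,I)$ and of $R(G,\hat b,I)$, respectively, that have the same terminal values as $x$.

By Lemma 4, both sets are defined by the arc constraints and the inequalities (3). With the terminal values fixed, these are linear systems in $x_L$ *with the same coefficient matrix*.

We first check that $\hat Y\ne\emptyset$. If $C^-=\emptyset$, then (2) and (3), applied to $x$, give

$$\int_0^1\big(\Delta_C(Z^\theta)-b[C]\big)\,d\theta=s(C^+)\ge\int_0^1\big(\Delta_C(Z^\theta)-b[C]\big)^+d\theta.$$

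Each value of $Z^\theta$ is taken on an interval of positive length, so $\Delta_C(Z^\theta)\ge b[C]$ for all $\theta$. Hence each $Z^\theta$ extends to a point of $X(G,\hat b,I)$. Averaging these points gives a point of $\hat Y$.

Let $\hat y$ minimize $c$ over $\hat Y$. By Corollary 7 and Lemma 5, $\hat y=\int_0^1\hat y^\theta d\theta$, where $\hat y^\theta\in X(G,\hat b,I)$ has terminal values $Z^\theta$. For each of the finitely many points $\hat y^\theta$, Observation 9 supplies a point $y^\theta\in X$ with the same terminal values, and with zero slack wherever $\hat y^\theta$ has zero slack. Put $y=\int_0^1y^\theta d\theta$. Then $y\in\operatorname{conv}(X)\cap Y$.

*Claim. If a constraint of $\hat Y$ is tight at $\hat y$, then the corresponding constraint of $Y$ is tight at $y$.*

For arc constraints this follows from the choice of $y^\theta$. For a circuit $C$, equation (2) shows that every point with terminal values $Z^\theta$ satisfies

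$$s(C^+)-\big(\Delta_C(Z^\theta)-b[C]\big)^+=\min\{s(C^+),s(C^-)\},$$

and the same identity holds for $\hat b$. So (3) is tight at $\hat y$ exactly when, for every $\theta$, the point $\hat y^\theta$ has zero slack on all of $C^+$ or on all of $C^-$. The points $y^\theta$ inherit this property, which proves the claim.

By linear programming duality, $c_L$ is a nonnegative combination of the rows tight at $\hat y$. These rows are tight at $y$, so $y$ minimizes $c$ over $Y$. Hence $cy\le cx$, a contradiction. □

*Proof of Theorem 2(i).* Being bad depends only on $b$ modulo 1. For sufficiency it is therefore enough, by Theorem 1(i), to show that a graph with no bad path has no bad cycle.

Suppose that the cycle $v_0,\dots,v_m$ is bad at $v_h$. Let $\omega_j$ be the residue of $b[v_0,\dots,v_j]$ modulo 1, so that $\omega_0,\omega_h,\omega_m$ are distinct. Along any path, the partial sums take at most two residues, since three distinct residues would give a bad subpath.

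Applying this to $v_0,\dots,v_{m-1}$ and to $v_1,\dots,v_m$, we get $\omega_1=\dots=\omega_{m-1}=\omega_h$. The two edges of the path $v_{m-1},v_0,v_1$ then have signed values $\omega_m-\omega_h$ and $\omega_h-\omega_0$ modulo 1. This path is bad, a contradiction.

For necessity, let the path $P$ be bad at its node $w$, and let $I$ consist of the two ends of $P$. Let $P_1,P_2$ be the two parts of $P$, read starting from $w$. Let $e_j$ be the first edge of $P_j$, and let $f_j$ be the fractional part of $a(P_j)$. Since $a(P)=\pm(a(P_1)-a(P_2))$, we may assume $0<f_1<f_2$. Put

$$\delta_0=1-f_2,\qquad\delta_1=f_1,\qquad\delta_2=f_2-f_1.$$

For any $b'\in b+\mathbb Z^E$, consider the points of $X(G,b',I)$ at which all edges of $P$ other than $e_1,e_2$ are tight. At such a point, $z_j=s_{e_j}-x_w+f_j$ is an integer and $x_w+z_j\ge f_j$. Together with $x_w\ge0$, this implies the mixing inequality [10]

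$$x_w\ge f_1(1-z_1)+(f_2-f_1)(1-z_2).$$

In terms of slacks it reads

$$\delta_0x_w+\delta_1s_{e_1}+\delta_2s_{e_2}\ \ge\ \delta_0\delta_1+\delta_0\delta_2+\delta_1\delta_2.\tag{8}$$

Thus (8) holds on the corresponding face of $\operatorname{conv}(X(G,b',I))$.

Let $\sigma=\max_j\delta_j(1-\delta_j)$. The $\delta_j$ are positive and sum to 1, so $\sigma$ is smaller than the right-hand side of (8).

We now choose $x$ and $b'$. Put $x_w=\sigma$. Moving along $P$ away from $w$, choose values $x_v\in[1,2)$ and $b'_e\in b_e+\mathbb Z$ so that $e_1,e_2$ have slack $\sigma$ and the other edges of $P$ are tight. Give all remaining nodes the value 1. Choose $b'_e\in b_e+\mathbb Z$ on the remaining edges so that their slack is at least 1.

This point violates (8), so it is not in the hull. A path inequality holds whenever one of its slack terms is at least 1. This leaves only the inequalities of $P$ and of its two parts. For each of them, $s^{\rm odd}=s^{\rm even}=\sigma$ and $f(1-f)$ is one of the numbers $\delta_j(1-\delta_j)$. So $x\in R(G,b',I)$. □

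## 4 The Strength of the Path Inequalities

### 4.1 The Guarantees

*Proof of Theorem 1(ii).* Let $x'$ be the mean of the layering of Lemma 6. By Lemma 5, $x'\in\operatorname{conv}(X)$. By (6), $s_e(x')\le k\,s_e(x)$ for every arc $e$. Hence $x''=(kx-x')/(k-1)$ has nonnegative slacks, that is, $x''\in Q$. □

*Proof of Theorem 1(iii).* Let $\gamma=\mathrm e/(\mathrm e-1)$. For $\theta\in(0,1)$, put $\theta_v=\theta$ on $U$ and $\theta_v=1-\theta$ on $V$. Define a nonnegative vector $y=y(\theta)$ by

$$y_i=\lceil\gamma x_i-\theta_i\rceil\quad(i\in I),\qquad y_v=\frac{x_v}{1-(1-\theta_v)/\gamma}\quad(v\in L).$$

We show that $y\in X$ for all but finitely many $\theta$. The constraints of the edges within $L$ hold because $y_v\ge x_v$ for $v\in L$.

For an edge $ij$ within $I$, the edge constraint and (1) give $x_i+x_j\ge\lceil b_{ij}\rceil$. Except for finitely many $\theta$,

$$y_i+y_j>\gamma(x_i+x_j)-1\ge\lceil b_{ij}\rceil-1,$$

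and therefore $y_i+y_j\ge b_{ij}$.

Finally, let $iv$ be an edge with $i\in I$ and $v\in L$. Put $\tau=\theta_i/\gamma$ and $d=b_{iv}-y_i$. Then $x_i\le y_i+\tau$ and $y_v=x_v/(1-\tau)$, so we need $x_v\ge(1-\tau)d$. This is clear if $d\le0$. If $d\ge1$, the edge constraint gives $x_v\ge d-\tau\ge(1-\tau)d$. If $0<d<1$, the inequality of the $I$-path $i,v$ gives

$$x_v\ge d\,(y_i+1-x_i)\ge(1-\tau)d.$$

Now $\int_0^1\lceil t-\theta\rceil\,d\theta=t$ for every real $t$, and

$$\int_0^1\frac{d\theta}{1-\theta/\gamma}=\gamma\ln\frac{\gamma}{\gamma-1}=\gamma.$$

Hence $\gamma x=\int_0^1y(\theta)\,d\theta\in\operatorname{conv}(X)$. □

This proof uses only the inequalities of paths with one edge. The next example shows that longer paths do not improve the constant.

*Proof of Theorem 2(iii).* Take a star with center $w\in L$, leaves $1,\dots,n\in I$, and $b_{wp}=p/n^2$, where $n\ge2$. The inequality

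$$n^2x_w+\sum_{p=1}^nx_p\ge n\tag{9}$$

is valid for $X$: if exactly $j$ leaves have value zero, then $n^2x_w\ge j$. Consider the point

$$x_w=\frac1{\mathrm e\,n},\qquad x_p=\Big(1-\frac n{\mathrm e\,p}\Big)^++\frac2n.$$

Every edge has slack at least $1/n$. The inequalities of paths between two leaves therefore hold, since $f(1-f)\le1/n$ for these paths. The other path inequalities read $x_w\ge b_{wp}(1-x_p)$, and they hold as well. So $x\in R$.

If $\gamma x$ satisfies (9), then $\gamma\big(\frac1{\mathrm e}+\frac1n\sum_px_p\big)\ge1$. As $n\to\infty$, the expression in parentheses tends to

$$\frac1{\mathrm e}+\int_{1/\mathrm e}^1\Big(1-\frac1{\mathrm e\,t}\Big)dt=1-\frac1{\mathrm e}.$$

So every constant $\gamma<\mathrm e/(\mathrm e-1)$ fails for large $n$. □

### 4.2 A Construction for $k\ge3$

The remaining examples are written in the coordinates $\xi$, without the bounds $x\ge0$. To restore the bounds, add a large integer $M$ to every $x_v$ and $2M$ to every $b_e$. This preserves integrality and the slacks of the edges. For large $M$, each of the finitely many points used below has all coordinates at least 1. It then satisfies the bounds, and the inequalities of all $I$-paths ending in $L$.

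Both examples have the same integer nodes. For $p=1,\dots,k$ take $p^+\in U\cap I$ and $p^-\in V\cap I$, joined by an edge with right-hand side $0$. Let $\Lambda$ be the sum of the slacks of these $k$ edges. On $X$, either $\Lambda=0$ or $\Lambda\ge1$.

Define

$$\ell_p=\xi_{p^-}-\frac pk,\qquad h_{p+1}=\xi_{p^+}-\frac pk+1-\frac2k,$$

where the subscripts of $\ell$ and $h$ are read modulo $k$. For $u\in U$ and $v\in V$, the conditions $\xi_u\ge\ell_p$ and $\xi_v\le h_p$ are edge constraints with right-hand side in $\frac1k\mathbb Z$.

**Observation 10.** *If $\xi_I$ is integral and $\Lambda=0$, then $h_p\le\ell_p-\frac1k$ for some $p$.*

*Proof:* Choose $p$ with $\ell_p$ largest. Since $\ell_{p-1}\equiv\ell_p+\frac1k\pmod1$, we have $\ell_{p-1}\le\ell_p-1+\frac1k$. Moreover, $h_p=\ell_{p-1}+1-\frac2k$. □

The *central values* of the integer nodes are $\xi_{p^+}=\xi_{p^-}=p/k$. They give $\Lambda=0$, and $\ell_p=0$ and $h_p=1-2/k$ for all $p$.

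*Proof of Theorem 2(ii).* Add continuous nodes $u\in U$ and $v\in V$, with the constraints

$$\xi_u\ge\xi_v,\qquad\xi_u\ge\ell_p,\qquad\xi_v\le h_p\qquad(p=1,\dots,k).$$

We minimize $\xi_u-\xi_v+\Lambda$. Its minimum on $Q$ is $0$, attained at the central values with $\xi_u=\xi_v=0$. Its minimum on $X$ is at least $1/k$, by Observation 10.

Put $\sigma=(k-1)^2/(2k^2)$. Take the central values, together with $\xi_u=\sigma$ and $\xi_v=1-\frac2k-\sigma$. The edge $uv$ has slack $1/k^2$, and all other edges at $u$ and $v$ have slack $\sigma$.

The paths $p^-,p^+$ are not fractional. A two-edge path between integer nodes requires $\sigma\ge f(1-f)$. This holds because $\sigma=2/9$ and $f\in\{0,\frac13,\frac23\}$ when $k=3$, while $\sigma>1/4$ when $k\ge4$. For a three-edge path between integer nodes, the left-hand side of (1) minus its right-hand side is

$$f\Big(1-\frac1k\Big)^2+\frac{1-f}{k^2}-f(1-f)=\Big(f-\frac1k\Big)^2\ge0.$$

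So the point lies in $R$, and its objective value is $1/k^2$. Thus $R$ closes at most a fraction $1/k$ of the gap. Equality follows from Theorem 1(ii). □

## 5 Forests

*Proof of Theorem 3(i).* Suppose that $\xi\in H_k\setminus\operatorname{conv}(X)$. A single edge is a forest, so $\xi\in Q$. Choose a minimal $F\subseteq E(L)$ with $\xi\notin\operatorname{conv}(X(G_F,b,I))$.

By Lemma 5, $G_F$ has no layering with mean $\xi$. Prescribing the mean fixes $\mu$ on the terminals and leaves $k-1$ free variables for each node of $L$. In these variables, the inequalities $g_e(t)\ge0$, $0\le t<k$, are infeasible.

Take a minimal infeasible subsystem. Its Farkas certificate has full support and spans all linear dependencies among its coefficient vectors. Hence every proper subfamily of these vectors is linearly independent.

By the minimality of $F$, the subsystem contains an inequality from each edge of $F$. It also contains one from an arc meeting $T$, because

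$$\mu(v,t)=\xi_v+\frac tk-\frac{k-1}{2k}\qquad(v\in L)$$

has the prescribed mean and satisfies all inequalities of edges within $L$. So the inequalities of the subsystem that come from $F$ have linearly independent coefficient vectors.

It follows that a nonempty set $S\subseteq L$ spans at most $(k-1)|S|$ edges of $F$. For $|S|\ge k$ this is at most $k(|S|-1)$. For $|S|<k$, the bound $k(|S|-1)$ holds because $G$ is simple. By Nash-Williams' theorem [13], these bounds imply that $F$ is a union of $k$ forests. This contradicts $\xi\in H_k$. □

*Proof of Theorem 3(ii).* We use the integer nodes of Section 4.2. For every $S\subseteq\{1,\dots,k\}$, add continuous nodes $u_S\in U$ and $v_S\in V$, with the constraints

$$\begin{aligned}
\xi(u_S)&\ge\xi(v_S),\\
\xi(u_S)&\ge\xi(v_{S\cup\{p\}})&&(p\notin S),\\
\xi(u_S)&\ge\ell_p&&(p\in S),\\
\xi(v_S)&\le h_p&&(p\notin S).
\end{aligned}\tag{10}$$

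An edge in the second line has *color* $p$. The other edges have no color. We minimize

$$\Phi=\sum_S\big(\xi(u_S)-\xi(v_S)\big)+2^k\Lambda .$$

Its minimum on $Q$ is $0$, attained at the central values with $\xi_L=0$.

*Claim 1. $\Phi\ge2^{k-1}/k$ on $X$.*

We may assume $\Lambda=0$. Take $p$ as in Observation 10. For $p\notin S$ and $S'=S\cup\{p\}$, the constraints (10) give

$$\xi(u_S)-\xi(v_S)+\xi(u_{S'})-\xi(v_{S'})\ \ge\ \xi(u_{S'})-\xi(v_S)\ \ge\ \ell_p-h_p\ \ge\ \frac1k.$$

Summing over the $2^{k-1}$ pairs $(S,S')$ proves the claim.

Next we construct points of $H_q$. Put $A_p=1-p/k$ and $B=\frac1k\sum_{p=1}^k(A_p-\frac1k)$. For $d\in\mathbb R^L_+$, let $\xi^d$ take the central values on $I$, and let

$$\xi^d(u_S)=B+\frac{|S|+d(u_S)}{k^2},\qquad\xi^d(v_S)=B+\frac{|S|-d(v_S)}{k^2}.$$

Then $\Phi(\xi^d)=\frac1{k^2}\sum_{w\in L}d(w)$. The point $\xi^d$ is an affine function of $d$, and increasing $d(w)$ increases the original coordinate $x_w$.

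*Claim 2. Suppose that each colored edge of $F\subseteq E(L)$ is assigned to one of its ends, and that node $w$ receives $d(w)$ edges. Then $\xi^d\in\operatorname{conv}(X(G_F,b,I))$.*

Let $O(w)$ be the set of colors of the edges assigned to $w$. The colored edges at a node have distinct colors, so $|O(w)|=d(w)$. Also $O(u_S)\cap S=\emptyset$ and $O(v_S)\subseteq S$.

For each $p$ we define a point. Give $j^+$ and $j^-$ the value 1 if $j\ge p$, and the value 0 otherwise. Then $\ell_{p+t}=A_p-t/k$ for $0\le t<k$. Consequently

$$\ell_p=A_p,\qquad h_p=A_p-\tfrac1k,\qquad\text{and}\qquad\ell_j\le A_p-\tfrac1k,\quad h_j\ge A_p\quad(j\ne p).$$

Give $u_S$ the value $A_p$ if $p\in S\cup O(u_S)$. Give $v_S$ the value $A_p$ if $p\in S\setminus O(v_S)$. Give all other continuous nodes the value $A_p-\frac1k$.

The first, third and fourth lines of (10) hold. A constraint in the second line can fail only if its edge has color $p$ and is assigned to neither end. Such an edge is not in $F$, so the point belongs to $X(G_F,b,I)$. The average of these $k$ points is $\xi^d$, which proves the claim.

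Let $F$ be a union of $q$ forests. Root all their trees, and assign each colored edge to its end farther from the root. Each node receives at most $q$ edges. Since the hulls are closed under increasing coordinates, the point $\xi^d$ with $d\equiv q$ lies in $\operatorname{conv}(X(G_F,b,I))$.

This point does not depend on $F$, so it belongs to $H_q$. Its objective value is $2^{k+1}q/k^2$. By Claim 1, $H_q$ closes at most a fraction $4q/k$ of the gap.

To obtain $H_1\ne\operatorname{conv}(X)$ for every $k\ge3$, we count more carefully. For $j=0,\dots,k-1$ let

$$W_j=\{u_S:|S|=j\}\cup\{v_S:|S|=j+1\}.$$

These sets are disjoint and cover all but two continuous nodes. Every colored edge lies within one of them. Put $d^*(w)=1-1/|W_j|$ for $w\in W_j$, and $d^*(w)=0$ for the two remaining nodes.

Let $F$ be a forest, and root each tree formed by its colored edges at a uniformly random node. Under the assignment above, the expected number of edges received by $w$ is at most $d^*(w)$. Averaging the points of Claim 2 and increasing coordinates gives $\xi^{d^*}\in\operatorname{conv}(X(G_F,b,I))$. Hence $\xi^{d^*}\in H_1$. On the other hand,

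$$k^2\,\Phi(\xi^{d^*})=\sum_{j=0}^{k-1}(|W_j|-1)=2^{k+1}-2-k\ <\ k\,2^{k-1}.$$

The last inequality reads $11<12$ for $k=3$, and is immediate for $k\ge4$. By Claim 1, $\xi^{d^*}\notin\operatorname{conv}(X)$. □

## 6 Separation

The algorithm of [3] keeps track of the parity of a path. For general $b$ there is no need to keep track of its residue, because the residue of a violated path is determined by its slacks and its ends.

**Observation 11.** *Let $\xi\in Q$, let $C$ be a circuit from terminal $i$ to terminal $j$, and let $\eta$ be the fractional part of $\xi_j-\xi_i$. Then $\xi$ violates (4) if and only if*

$$(1-\eta)\,s(C^+)+\eta\,s(C^-)<\eta(1-\eta).\tag{11}$$

*Proof:* Put $\alpha=s(C^+)$ and $\beta=s(C^-)$. By (2), $\eta\equiv f+\alpha-\beta\pmod1$.

If (4) is violated, then $\alpha<1-f$ and $\beta<f$, so $f+\alpha-\beta\in(0,1)$. If (11) holds, then $\alpha<\eta$ and $\beta<1-\eta$, so $\eta-\alpha+\beta\in(0,1)$. In either case $\eta=f+\alpha-\beta$. Given this equation,

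$$f\alpha+(1-f)\beta-f(1-f)\ =\ \alpha-(1-f)\eta\ =\ (1-\eta)\alpha+\eta\beta-\eta(1-\eta).\qquad\square$$

To separate a point from $R$, first check that it lies in $Q$. Then consider each pair of terminals $i,j$ with $\eta>0$. Give every arc $e$ the length $(1-\eta)s_e$ in the forward direction and $\eta s_e$ in the backward direction. Compute a shortest path from $i$ to $j$ with intermediate nodes in $L$.

By Observation 11, some path inequality for this pair is violated exactly when the shortest length is less than $\eta(1-\eta)$. In that case the shortest path provides one. Thus, for every rational $b$, separation over $R$ takes $O(|I|^2)$ shortest-path computations with nonnegative lengths.

## References

1. D. Bertsimas, C. Teo and R. Vohra, On dependent randomized rounding algorithms, *Operations Research Letters* **24** (1999), 105–114.
2. M. Conforti, M. Di Summa, F. Eisenbrand and L.A. Wolsey, Network formulations of mixed-integer programs, *Mathematics of Operations Research* **34** (2009), 194–209.
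3. M. Conforti, B. Gerards and G. Zambelli, Mixed-integer vertex covers on bipartite graphs, *IPCO 2007*, LNCS 4513, Springer, 2007, 324–336.
4. M. Conforti, L.A. Wolsey and G. Zambelli, Projecting an extended formulation for mixed-integer covers on bipartite graphs, *Mathematics of Operations Research* **35** (2010), 603–623.
5. S. Dash and O. Günlük, On mixing inequalities: rank, closure, and cutting-plane proofs, *SIAM Journal on Optimization* **20** (2009), 1090–1109.
6. A. Del Pia, The Gerards–Schrijver conjecture on the Edmonds–Johnson property is false, arXiv:2611.28580, 2026.
7. A. Del Pia and G. Zambelli, Half-integral vertex covers on bipartite bidirected graphs: total dual integrality and cut-rank, *SIAM Journal on Discrete Mathematics* **23** (2009), 1281–1296.
8. M. Di Summa, On a class of mixed-integer sets with a single integer variable, *Operations Research Letters* **38** (2010), 556–558.
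9. M.X. Goemans, Worst-case comparison of valid inequalities for the TSP, *Mathematical Programming* **69** (1995), 335–349.
10. O. Günlük and Y. Pochet, Mixing mixed-integer inequalities, *Mathematical Programming* **90** (2001), 429–457.
11. E.J. McShane, Extension of range of functions, *Bulletin of the American Mathematical Society* **40** (1934), 837–842.
12. A. Miller and L.A. Wolsey, Tight formulations for some simple mixed integer programs and convex objective integer programs, *Mathematical Programming B* **98** (2003), 73–88.
13. C.St.J.A. Nash-Williams, Decomposition of finite graphs into forests, *Journal of the London Mathematical Society* **39** (1964), 12.
14. G.L. Nemhauser and L.A. Wolsey, A recursive procedure to generate all cuts for 0–1 mixed integer programs, *Mathematical Programming* **46** (1990), 379–390.
15. A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, Berlin, 2003.
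16. G. Zambelli, Mixed-integer dual network problems are solvable in strongly polynomial time, arXiv:2611.14045, 2026.
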